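# Which Measures of Harm Admit Approximation Guarantees in Bilevel Maximum Flow Interdiction?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leader removes arcs from a network within a budget, and a follower then sends a maximum flow. Motivated by human trafficking, Lopes da Silva, Sharkey, and Song (2025) let the leader minimize the number of special arcs that carry flow, and they called for other measures of harm. We study every objective $\sum_a\varphi(x_a)$, where $x_a$ is the flow on special arc $a$ and $\varphi$ is nondecreasing with $\varphi(0)=0$. We determine when a polynomial-time algorithm can stay within constant factors of both the budget and the optimal harm.

Suppose that the special arcs are the arcs entering the sink and that ties are broken against the leader. Assume P ≠ NP and the Unique Games Conjecture. Then, up to constant factors, exactly four nonzero functions admit such an algorithm: $\mathbf 1[x>0]$, $x$, $\min\{1,x\}$, and $\mathbf 1[x>0]+x$. In the same setting, we find the best achievable factor, up to an absolute constant, for every efficiently computable concave $\varphi$. For $\varphi(x)=x^p$ with rational $p$ and $q$ special arcs, the best factor is $\Theta(\log\log q)$ if $0<p<1$, and polynomial in $q$ if $p>1$.

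Assuming only P ≠ NP, we show that optimistic tie-breaking leaves only $\varphi(x)=x$, up to constant factors, and that no function remains when special arcs may lie anywhere.

**Keywords:** bilevel optimization • network interdiction • approximation algorithms • computational complexity

## 1. Introduction

We study network interdiction problems in which the follower maximizes flow while the leader minimizes the harm that this flow causes. In the trafficking model of Lopes da Silva et al. (2025), each victim is joined to the sink by a special arc, and the flow on that arc represents hours of exploitation. Classical interdiction minimizes the sum of these flows, which is the trafficker's profit. Lopes da Silva et al. instead minimize the number of positive flows, which is the number of victims. They caution that this count ignores the suffering of those who remain, and they propose two further directions: combining the count with the profit, and formulating other measures of harm.

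The choice of measure changes the decision. Consider three uncapacitated traffickers. The first controls nine victims of capacity 1, the second controls four victims of capacity 4, and the third controls one victim of capacity 12. The budget suffices to remove one trafficker. A leader who counts victims removes the first. A leader who minimizes profit removes the second. A leader who minimizes the sum of squared hours removes the third.

We ask which of these measures can be optimized with a guarantee. For profit, the standard guarantee is a plan that exceeds the budget and the optimal value by at most constant factors (Burch et al. 2003). One might expect the same for every concave measure between the count and the profit, because the worst-case harm of a fixed plan is then a convex optimization problem. We show that this fails, already for $\varphi(x)=\sqrt x$.

Call a network *all-sink* if its special arcs are the arcs entering the sink. We establish the following results. Items 1–3 concern the pessimistic problem on all-sink networks, and their lower bounds assume P ≠ NP and the Unique Games Conjecture.

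1. Constant factors are achievable if and only if $\varphi$ is within constant factors of $\mathbf 1[x>0]$, $x$, $\min\{1,x\}$, or $\mathbf 1[x>0]+x$ (Theorem 3). These are the count, the profit, their minimum, and their sum.

2. For every efficiently computable concave $\varphi$, the best factor with $q$ special arcs is $\Theta(\log(2+\sigma_\varphi(q)))$ (Theorems 1 and 2). Here $\sigma_\varphi(q)\le 1+\log_2q$ counts the scales at which $\varphi$ bends. In particular, $O(\log\log q)$ times the budget always suffices to come within a constant factor of the optimal harm.

3. For $\varphi(x)=x^p$ with rational $p$, the best factor is constant at $p=0$ (the count) and at $p=1$. It is $\Theta(\log\log q)$ for $0<p<1$ and $q^{\Theta(1)}$ for $p>1$ (Corollary 1).

4. Assuming P ≠ NP, the optimistic problem on all-sink networks admits constant factors only when $\varphi$ is within constant factors of $x$ (Theorem 4). For the victim count, the optimistic problem is therefore harder to approximate than the pessimistic one. On general networks, neither variant admits constant factors for any $\varphi$ (Theorem 5).

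Section 2 reviews related work, and Section 3 gives the definitions. Section 4 analyzes the pessimistic problem on all-sink networks. Section 5 treats the optimistic problem and general networks, and Section 6 concludes.

## 2. Literature Review

We first review guarantees for interdiction and then the work on cut problems that our proofs use.

### 2.1. Approximation of Interdiction Problems

Wood (1993) showed that maximum flow interdiction is strongly NP-hard. Burch et al. (2003) gave an algorithm that returns either a plan within budget and within a factor $1+\varepsilon$ of optimal, or a plan that is at least as good as the optimum and costs at most $1+1/\varepsilon$ times the budget. Chestnut and Zenklusen (2017a) showed that approximation with a strict budget is roughly as hard as for the densest $k$-subgraph problem, which motivates relaxing the budget. Chestnut and Zenklusen (2017b) extended the method of Burch et al. to a broad class of problems with $\{0,1\}$-objectives.

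Lopes da Silva et al. (2025) reduced their pessimistic problem on all-sink networks to maximum flow interdiction, so the guarantee of Burch et al. carries over to the count. A similar guarantee for cuts with a small source side is due to Hayrapetyan et al. (2005). The function $\min\{1,x\}$ can be handled by truncating capacities, and $\mathbf 1[x>0]+x$ by taking the union of two plans. The "if" direction of Theorem 3 is thus an easy consequence of earlier work. To our knowledge, the converse and the bounds for the other harm functions are new.

### 2.2. Cut Problems and Hardness of Approximation

Our algorithm uses the region-growing argument of Garg et al. (1996). Barman and Chawla (2010) and Guruganesh et al. (2015) adapted that argument to undirected multiroute cuts, where each commodity has its own metric, as each scale does here. The augmentation argument in Section 4.1 goes back to Megiddo (1974). Approximating a concave function by truncated linear functions is standard in buy-at-bulk network design (Goel and Estrin 2005).

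Our lower bound for concave functions passes through a cut problem on nested graphs. This problem is a cut analogue of the priority Steiner tree problem, and encoding priorities by separated capacities follows Chuzhoy et al. (2008). We convert an integrality gap into hardness by a theorem of Ene et al. (2013), as Chekuri and Madan (2017) did for directed multicut. The main new constructions are the gap instance of Section 4.3.1 and the reduction of Section 4.4.

## 3. Problem Statement

Let $G=(N,A)$ be a directed network with source $s$ and sink $t$, in which no arc enters $s$ or leaves $t$. Parallel arcs are allowed. Arc $a$ has capacity $u_a>0$ and interdiction cost $r_a\ge0$, each rational or infinite. We are given special arcs $\mathcal A\subseteq A$ and a rational budget $R\ge0$. Special arcs and arcs entering $t$ have finite capacity.

A *plan* is a set $D\subseteq A$ of removed arcs, and its cost is $r(D)$. Let $X(D)$ and $S(D)$ be the sets of feasible flows and maximum flows in $G-D$. The flow on a special arc is its *load*. The network is *all-sink* if $\mathcal A$ is exactly the set of arcs entering $t$.

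### 3.1. The Pessimistic and Optimistic Problems

A *harm function* is a nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ that is not identically zero. The pessimistic problem is

$$\mathrm{OPT}=\min_{r(D)\le R}H_\varphi(D),\qquad H_\varphi(D)=\sup_{x\in S(D)}\sum_{a\in\mathcal A}\varphi(x_a).$$

The optimistic problem has an infimum in place of the supremum. The choice $\varphi(x)=\mathbf 1[x>0]$ gives the two problems of Lopes da Silva et al. (2025).

For $\alpha,\beta\ge1$, an *$(\alpha,\beta)$-algorithm* is a deterministic polynomial-time algorithm that returns a plan of cost at most $\alpha R$ and objective value at most $\beta\cdot\mathrm{OPT}$. Let $\rho_\varphi(q)$ be the infimum of all $\rho\ge1$ for which the pessimistic problem has a $(\rho,\rho)$-algorithm on all-sink networks with at most $q$ special arcs.

Two harm functions $\varphi$ and $\psi$ are *equivalent* if $\psi/C\le\varphi\le C\psi$ for some constant $C$. Passing to an equivalent function changes $\beta$ by at most a factor $C^2$.

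### 3.2. The Bends of a Concave Harm Function

If $\varphi$ is concave, then it is positive on $(0,\infty)$ and $\varphi(x)/x$ is nonincreasing. For $j\in\mathbb Z$, define the *exponent* $e(j)=\lfloor\log_2\varphi(2^j)\rfloor$. Every increment $e(j+1)-e(j)$ is 0 or 1. We call $\varphi$ *efficiently computable* if $e(j)$ can be computed in time polynomial in $|j|$.

An integer $j$ is a *bend* if $e(j-1)<e(j)=e(j+1)$. Between two bends $j<j'$ there is an increment of each kind, so

$$e(j')\ge e(j)+1,\qquad e(j')-j'\le e(j)-j-1.\tag{1}$$

Let $\sigma_\varphi(q)$ be the largest size of a set of bends whose exponents differ pairwise by at most $\log_2q$. By (1), $\sigma_\varphi(q)\le1+\log_2q$.

### 3.3. Complexity Assumptions

We write **(H)** for the assumption that P ≠ NP and that the Unique Games Conjecture (UGC) of Khot (2002) holds. A proof of UGC has been announced (OpenAI 2026), and given that proof, (H) is just P ≠ NP. We use three published results.

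In a *minimum constraint satisfaction problem* (Min-CSP), variables receive labels from a finite set. The objective is a nonnegatively weighted sum of $[0,1]$-valued predicates from a fixed finite family. The *basic LP* chooses a distribution of labels for each variable and, for each constraint, a joint distribution with those marginals. It minimizes the weighted sum of the expected predicate values.

**Fact 1** (Ene et al. 2013; see Chekuri and Madan 2017, Theorem 3.4 of the arXiv version). *Suppose that the family contains the predicate $\mathbf 1[\lambda\ne\lambda']$ on two labels, and that some instance has basic LP value $c$ and optimum $c'$. Assuming UGC, for every $\varepsilon>0$ there is $\Lambda>0$ such that it is NP-hard to distinguish instances with optimum less than $(c+\varepsilon)\Lambda$ from instances with optimum at least $(c'-\varepsilon)\Lambda$.*

**Fact 2** (Lee 2017; Chekuri and Madan 2017). *Assuming UGC, for fixed $k\ge2$ and $\varepsilon>0$, it is NP-hard to approximate directed multicut with $k$ pairs within a factor $k-\varepsilon$. This problem asks for a cheapest set of arcs that meets every $s_i$–$t_i$ path for $i=1,\dots,k$.*

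**Fact 3** (Feige 1998). *Given a set system and an integer $B$, it is NP-hard to distinguish whether some $B$ sets cover all elements or no $B$ sets cover more than $2/3$ of them.*

## 4. Theoretical Analysis of the Pessimistic Problem

All interdiction instances in this section are all-sink. We give an algorithm for concave harm and a matching lower bound. We then treat harm that grows faster than linearly and combine these results into the classification.

### 4.1. Properties of Pessimistic Flows

The first lemma extends the idea behind Theorem 6 of Lopes da Silva et al. (2025) to all harm functions.

**Lemma 1.** *Every flow in $X(D)$ can be augmented to a flow in $S(D)$ without decreasing any load. Hence $H_\varphi(D)=\sup_{x\in X(D)}\sum_{a\in\mathcal A}\varphi(x_a)$.*

**Proof.** Augment along shortest residual $s$–$t$ paths until none remains. Such a path never leaves $t$, so it cancels no flow on a special arc. □

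Now consider a function of the form

$$\psi(x)=\sum_{i=1}^kw_i\min\{x,\theta_i\},\qquad 0<\theta_1<\dots<\theta_k,\quad w_i>0,\tag{2}$$

with rational coefficients. Let $u^i_a=\min\{u_a,\theta_i\}$ for special arcs and $u^i_a=u_a$ for other arcs. Let $F_i(D)$ be the maximum flow value in $G-D$ under the capacities $u^i$.

**Lemma 2.** $H_\psi(D)=\sum_iw_iF_i(D)$.

**Proof.** Each $s$–$t$ path contains exactly one special arc. Given $x\in X(D)$, we can therefore reduce path flows until each load equals $\min\{x_a,\theta_i\}$. This shows that $\sum_{a\in\mathcal A}\min\{x_a,\theta_i\}\le F_i(D)$.

Conversely, take a maximum flow for $u^1$, augment it to a maximum flow for $u^2$, and continue up to $u^k$. No load decreases, so the final flow attains all $k$ bounds at once. Lemma 1 completes the proof. □

### 4.2. A Solution Method for Concave Harm

We first treat functions of the form (2) whose weights decay quickly.

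**Proposition 1.** *Suppose that $\sum_{i\ge j}w_i\le4w_j$ for every $j$, and let $\kappa=\lceil\log_2(k+1)\rceil$. There is a $(4\kappa,8)$-algorithm for $\psi$, even when $\psi$ is part of the input.*

**Proof.** If $R=0$, removing all arcs of zero cost is optimal by Lemma 1, so assume $R>0$. Subdivide each special arc, giving its cost to the first half and keeping only the second half special. We may thus assume that special arcs have infinite cost. Solve the linear program

$$\begin{aligned}\min\ &\sum_iw_iC_i,\quad\text{where }C_i=\sum_{a\in A}u^i_ay^i_a,\\ \text{s.t. }&\pi^i_{v'}-\pi^i_v\le\gamma_a+y^i_a\qquad\forall a=(v,v')\in A,\ \forall i,\\&\pi^i_s=0,\quad\pi^i_t=1\qquad\forall i,\\&\textstyle\sum_ar_a\gamma_a\le R,\quad 0\le\pi\le1,\quad\gamma,y\ge0.\end{aligned}\tag{3}$$

Variables with infinite coefficients are fixed at zero, with $\infty\cdot0=0$. An optimal plan and a minimum cut for each $u^i$ give a feasible solution. By Lemma 2, the value of (3) is at most the optimum for $\psi$.

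We grow the sink sides $T_1\subseteq\dots\subseteq T_k$ of $k$ cuts. Given $T_{i-1}$, let $A_i$ be the set of nonspecial arcs whose heads lie outside $T_{i-1}$. For $\tau\in(0,1]$, define

$$\begin{aligned}D_i(\tau)&=\{a=(v,v')\in A_i:\ \pi^i_{v'}-\gamma_a<\tau\le\pi^i_{v'}\},\\K_i(\tau)&=\{a=(v,v')\in A:\ \pi^i_v<\tau\le\pi^i_{v'}-\gamma_a\},\\V_i(\tau)&=\textstyle\sum\{r_a\gamma_a:\ a=(v,v')\in A_i,\ \pi^i_{v'}\ge\tau\}.\end{aligned}$$

**Algorithm 1** (NestedRounding)

1. Solve (3) and set $T_0=\emptyset$.
2. For $i=1,\dots,k$:
   - Choose $\tau_i$ with $r(D_i(\tau_i))\le2\kappa\,(R/k+V_i(\tau_i))$ and $u^i(K_i(\tau_i))\le2C_i$.
   - Set $T_i=T_{i-1}\cup\{v:\pi^i_v\ge\tau_i\}$.
3. Return $D=\bigcup_iD_i(\tau_i)$.

*Existence of $\tau_i$.* Let

$$W(\tau)=R/k+\sum_{a=(v,v')\in A_i}r_a\min\{\gamma_a,(\pi^i_{v'}-\tau)^+\}\le R/k+V_i(\tau).$$

We have $-W'(\tau)=r(D_i(\tau))$ almost everywhere, $W(1)=R/k$, and $W(0)\le R/k+R$. Therefore

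$$\int_0^1\frac{r(D_i(\tau))}{W(\tau)}\,d\tau\le\ln(k+1)<\kappa,$$

so the first condition fails on a set of measure less than $1/2$. Arc $a$ belongs to $K_i(\tau)$ on an interval of length at most $y^i_a$, so the second condition fails on a set of measure at most $1/2$. A suitable $\tau_i$ thus exists. It can be found by enumeration, because both conditions are piecewise constant with $O(|A|)$ breakpoints.

*Cost.* An arc contributes to $V_i(\tau_i)$ only in the iteration in which its head joins the sink side. Hence $\sum_iV_i(\tau_i)\le R$ and $r(D)\le4\kappa R$.

*Harm.* Each $T_i$ contains $t$ and not $s$. A special arc entering $T_i$ has $\gamma_a=0$ and belongs to $K_i(\tau_i)$. Let $a=(v,v')\notin D$ be a nonspecial arc entering $T_i$, and let $j\le i$ be the first index with $v'\in T_j$. Then $a\in A_j$ and $\pi^j_v<\tau_j\le\pi^j_{v'}$. Because $a\notin D_j(\tau_j)$, we have $a\in K_j(\tau_j)$. Also $u^i_a=u^j_a$. It follows that $F_i(D)\le2\sum_{j\le i}C_j$, and

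$$H_\psi(D)\le2\sum_jC_j\sum_{i\ge j}w_i\le8\sum_jw_jC_j.\qquad\square$$

Next let $\varphi$ be concave. A *window* is an integer interval $[j^-,j^+]$. Let $J$ consist of its endpoints and the bends strictly between them, and associate with the window the function

$$\psi(x)=\sum_{j\in J}2^{e(j)-j}\min\{x,2^j\}.$$

**Lemma 3.** *This function satisfies the hypothesis of Proposition 1. Moreover, $\psi\le6\varphi$ everywhere, and $\varphi\le4\psi$ on $[2^{j^-},2^{j^+}]$.*

**Proof.** The weights $2^{e(j)-j}$ are nonincreasing, and by (1) they at least halve from one bend to the next. Counting the two endpoints separately gives the first claim.

Each term of $\psi(x)$ is at most $\varphi(2^j)\min\{1,x/2^j\}\le\varphi(x)$. By (1), the terms of bends with $2^j\le x$ sum to at most twice their largest member, and so do those of bends with $2^j>x$. Adding the endpoints gives $\psi\le6\varphi$.

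For the last claim, we show that $\psi(2^j)\ge2^{e(j)}$ for each integer $j$ in the window. This is clear for $j\in J$. Otherwise $j$ is not a bend, so one of two cases holds.

- If $e(j-1)=e(j)$, move left along zero increments until reaching a member of $J$.
- If $e(j+1)=e(j)+1$, move right along unit increments until reaching a member of $J$.

In either case, the term of that member equals $2^{e(j)}$ at $x=2^j$. For $2^j\le x\le2^{j+1}$, we obtain $\varphi(x)\le2\varphi(2^j)\le4\psi(x)$. □

Although the capacities may span many scales, a short window suffices.

**Theorem 1.** *For every efficiently computable concave harm function $\varphi$, the pessimistic problem on all-sink networks has a $\big(4\lceil\log_2(\sigma_\varphi(q)+12)\rceil,\ O(1)\big)$-algorithm, where $q=|\mathcal A|$. The implied constant is absolute.*

**Proof.** Let $L$ be a common denominator of the finite capacities. Put $j_{\min}=-\lceil\log_2(qL)\rceil$ and $j_{\max}=\lceil\log_2\max_{a\in\mathcal A}u_a\rceil$. For a plan $D$, let $n(D)$ be the number of special arcs that lie on an $s$–$t$ path in $G-D$. By Lemmas 1 and 3, for any window and any $x\in X(D)$ whose loads are at most $2^{j^+}$,

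$$\sum_{a\in\mathcal A}\varphi(x_a)\le n(D)\varphi(2^{j^-})+4H_\psi(D).\tag{4}$$

Every capacity is at least $1/L$, so we can simultaneously send $2^{j_{\min}}$ units along one path to each of these $n(D)$ arcs. Thus, if $j^-=j_{\min}$, the first term on the right of (4) is at most $4H_\psi(D)$. In particular, the function $\psi_0$ of the full window $[j_{\min},j_{\max}]$ satisfies

$$H_{\psi_0}(D)/6\le H_\varphi(D)\le8H_{\psi_0}(D).\tag{5}$$

Run Algorithm 1 on every subwindow whose interior bends have exponents differing by at most $\log_2q+9$. Return the plan with the smallest $H_{\psi_0}$, which is computable by Lemma 2. Distinct bends have distinct integer exponents, so every run has $k\le\sigma_\varphi(q)+11$. This gives the cost bound. By (5), it remains to find one run with harm $O(\mathrm{OPT})$.

Let $j^+$ be the least integer in the full window with $\varphi(2^{j^+})>192\,\mathrm{OPT}$, or $j_{\max}$ if there is none. Let $j^-$ be the largest integer in $[j_{\min},j^+]$ with $\varphi(2^{j^-})\le\mathrm{OPT}/q$, or $j_{\min}$ if there is none. Every interior bend $j$ has $\mathrm{OPT}/q<\varphi(2^j)\le192\,\mathrm{OPT}$, so this window is tried.

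Its plan $D$ satisfies $H_\psi(D)\le8\cdot6\,\mathrm{OPT}$. No flow in $X(D)$ has a load above $2^{j^+}$: this is clear if $j^+=j_{\max}$, and otherwise such a load would give $H_\psi(D)\ge\varphi(2^{j^+})/4>48\,\mathrm{OPT}$. Thus (4) applies. Its first term is at most $\max\{\mathrm{OPT},4H_\psi(D)\}$, so $H_\varphi(D)\le384\,\mathrm{OPT}$. □

### 4.3. Complexity Analysis for Concave Harm

To show that Theorem 1 is tight, we use an auxiliary problem. An instance of *Nested Cut* with $k$ levels is a directed graph with a source $s$ and terminals $t_1,\dots,t_k$. No arc enters $s$ or leaves a terminal. Each arc has a cost $r_a>0$ and a *deadline* $d_a\in\{1,\dots,k\}$. Let $G_i$ consist of the arcs with $d_a\ge i$. A set $D$ is a *nested cut* if $G_i-D$ has no $s$–$t_i$ path for any $i$.

A *labeling* assigns $\lambda(v)\in\{1,\dots,k+1\}$ to each node, with $\lambda(s)=k+1$ and $\lambda(t_i)=i$. It *violates* $a=(v,v')$ if $\lambda(v')\le d_a$ and $\lambda(v')<\lambda(v)$.

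**Lemma 4.** *The minimum cost of a nested cut equals the minimum, over labelings, of the cost of the violated arcs.*

**Proof.** Under any labeling, an $s$–$t_i$ path in $G_i$ has an arc $(v,v')$ with $\lambda(v)>i\ge\lambda(v')$. This arc is violated, so the violated arcs form a nested cut.

Conversely, given a nested cut $D$, let $\lambda(v)$ be the least $i$ for which $v$ is unreachable from $s$ in $G_i-D$, or $k+1$ if there is none. No arc outside $D$ is violated, and $\lambda(t_i)\le i$. Raising $\lambda(t_i)$ to $i$ creates no violation, because no arc leaves $t_i$. □

#### 4.3.1. A Gap Instance

Fix an integer $h\ge2$ and let $k=h2^{4h}$. For $j=0,\dots,4h$, *row* $j$ has nodes $(j,m)$ for the integers $1-h\le m\le k/2^j$. The *height* of a node at level $i\in\{1,\dots,k\}$ is

$$\eta_i(j,m)=\lceil i/2^j\rceil-m.$$

Heights rise with the level, and each row rises half as fast as the previous one. For $0\le g\le h$, write $\langle i,j,g\rangle$ for the node of row $j$ that has height $g$ at level $i$.

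There is a *climbing arc* from $(j,m)$ to $(j,m-1)$ whenever both nodes exist. It has cost $2^j$ and deadline $k$. For each level $i$, we add the following arcs, each with cost $hk$ and deadline $i$:

- an *entry arc* from $s$ to $\langle i,4h,0\rangle$;
- *transfer arcs* from $\langle i,j+1,g\rangle$ to $\langle i,j,g\rangle$, for $0\le j<4h$ and $0\le g\le h$;
- an *exit arc* from $\langle i,0,h\rangle$ to $t_i$.

The climbing arcs cost at most $(4h+1)k+h2^{4h+1}\le7hk$ in total. All arcs together cost at most $7hk+10h^3k^2\le k^3$.

For $i\le d$, the difference $\eta_d(j,m)-\eta_i(j,m)$ counts the multiples of $2^j$ in $\{i,\dots,d-1\}$. It is therefore nonincreasing in $j$. Hence every transfer arc $(v,v')$ with deadline $d$ satisfies

$$\eta_i(v')\le\eta_i(v)\qquad\text{for all }i\le d.\tag{6}$$

**Lemma 5.** *Every nested cut in this instance costs at least $2hk/3$.*

**Proof.** We may assume that the cut $D$ contains only climbing arcs, since every other arc costs $hk$. Let $n_j$ be the number of its arcs in row $j$. Let $\mu_j(i)$ be the least $m$ for which $(j,m)$ is reachable from $s$ in $G_i-D$, and let $g_j(i)=\lceil i/2^j\rceil-\mu_j(i)$ be the height of that node. The entry and transfer arcs of deadline $i$ show that these numbers exist and that $g_j(i)\ge0$.

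On a path from $s$ in $G_i$, the first node after $s$ has height at most zero. By (6), each further arc between row nodes raises the height by at most one. If a height of $h$ or more were reachable, then height exactly $h$ would be reachable, and arcs of deadline $i$ would lead on to $t_i$. Thus $g_j(i)<h$. The transfer arcs of deadline $i$ now give

$$0\le g_{4h}(i)\le\dots\le g_0(i)<h.$$

The function $\mu_j$ is nondecreasing, because the graphs $G_i$ shrink. The climbing arc leaving $(j,\mu_j(i))$ exists because $g_j(i)<h$, and it must belong to $D$. Consequently, $\mu_j$ changes value at most $n_j$ times.

Fix $j<4h$ and divide $\{1,\dots,k\}$ into consecutive blocks of length $2^{j+1}$. On all but at most $n_j+n_{j+1}$ blocks, both $\mu_j$ and $\mu_{j+1}$ are constant. On such a block, $g_{j+1}$ is constant and $g_j$ increases by one at the midpoint. Hence $g_j-g_{j+1}\ge1$ on the second half of the block, and

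$$\sum_{i=1}^k\big(g_j(i)-g_{j+1}(i)\big)\ge\frac k2-2^j(n_j+n_{j+1}).$$

Summing over $j=0,\dots,4h-1$ yields $hk\ge2hk-\tfrac32r(D)$. □

#### 4.3.2. Hardness of Nested Cut

Our reduction needs a bound on the total cost of arcs with deadline below $k$. Fact 1 does not provide such a bound, so we enforce one by adding a small constant to the predicates.

**Proposition 2.** *Assume UGC. Fix an integer $h\ge39$ and let $k=h2^{4h}$. Consider Nested Cut instances with $k$ levels and a number $R>0$ such that the arcs with deadline below $k$ cost at most $k^2R$ in total. It is NP-hard to distinguish whether some nested cut costs at most $R$ or every nested cut costs more than $(h/13-1)R$.*

**Proof.** Define a Min-CSP with labels $1,\dots,k+1$, whose variables represent the nodes other than the source and the terminals. An arc may join two variables, $s$ to a variable, or a variable to a terminal. For each such type and each deadline, include the predicate

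$$\tfrac12\big(k^{-2}+\mathbf 1[\text{the arc is violated}]\big).$$

Include also the predicate $\mathbf 1[\lambda\ne\lambda']$. Represent each arc $a$ of the gap instance by a constraint of weight $2r_a$. By Lemmas 4 and 5, the optimum is at least $2hk/3$.

To bound the basic LP, let $\xi$ be uniform on $\{1,\dots,h\}$. Give node $v$ the distribution of

$$\lambda_\xi(v)=\min\big(\{i:\eta_i(v)\ge\xi\}\cup\{k+1\}\big).$$

Entry and exit arcs are never violated. On a transfer arc, use the same $\xi$ at both ends; by (6), the arc is never violated. On a climbing arc, use $\xi$ at the tail and $\xi+1$ at the head, replacing $h+1$ by 1. The marginals are correct, and the two labels agree unless $\xi=h$. The LP value is therefore at most $7hk/h+k^{-2}k^3=8k$.

The ratio of the two bounds is $h/12$. By Fact 1, there is a rational $R>0$ for which it is NP-hard to distinguish an optimum of at most $R$ from an optimum greater than $hR/13$.

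Convert any such Min-CSP instance to Nested Cut. An arc constraint of weight $\omega$ becomes an arc of cost $\omega/2$; let $W$ be the total cost of these arcs. A constraint $\mathbf 1[\lambda\ne\lambda']$ of weight $\omega$ becomes two opposite arcs, each with cost $\omega$ and deadline $k$. By Lemma 4, the Min-CSP optimum equals the minimum cost of a nested cut plus $k^{-2}W$.

If $W>k^2R$, the Min-CSP optimum exceeds $R$, and we output a fixed negative instance. Otherwise the required cost bound holds, and subtracting $k^{-2}W\le R$ gives the stated gap. □

#### 4.3.3. From Nested Cut to Concave Harm

Widely separated bends let capacities play the role of deadlines.

**Theorem 2.** *Assume (H). For every concave harm function $\varphi$ and every $q$, we have $\rho_\varphi(q)=\Omega(\log(2+\sigma_\varphi(q)))$. If $\varphi$ is also efficiently computable, then*

$$\rho_\varphi(q)=\Theta\big(\log(2+\sigma_\varphi(q))\big).$$

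*The implied constants are absolute.*

**Proof.** The upper bound is Theorem 1. Because $\rho_\varphi(q)\ge1$, we may assume that $\sigma_\varphi(q)$ is large enough that $h=\lfloor\frac16\log_2\sigma_\varphi(q)\rfloor\ge39$. Set $k=h2^{4h}\le2^{5h}$, $\ell=25h+3$, and $M=2^\ell\ge8k^5$. Then $2k\ell\le2^{6h}\le\sigma_\varphi(q)$.

Take a set of bends attaining $\sigma_\varphi(q)$ and discard the largest. Select every $\ell$th remaining bend, starting with the smallest, until $2k-1$ have been selected. To a selected bend $j$ associate $\theta=2^j$, $c=2^{e(j)}$, and $w=c/\theta$, so that $c\le\varphi(\theta)<2c$. Denote the triple in position $2i-1$ by $(\theta_i,c_i,w_i)$, and for $i\ge2$ the triple in position $2i-2$ by $(\theta'_i,c'_i,w'_i)$. By (1),

$$c'_i\le c_i/M,\qquad w'_i\le w_{i-1}/M,\qquad c_k/c_1\le q/2.$$

Put $n_i=c_k/c_i$ and $B_i=n_i\theta_i=c_k/w_i$. The $n_i$ are integers whose sum is at most $q$, and $B_i$ increases with $i$.

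Take an instance from Proposition 2. Keep its costs, use the budget $R$, and give arc $a$ the capacity $kr_aB_{d_a}/R$. Add a sink $t$. For each $i$, add a *group* of $n_i$ special arcs $(t_i,t)$, each with capacity $\theta_i$ and infinite cost.

Suppose that a nested cut of cost at most $R$ exists, and remove it. Every remaining $s$–$t_i$ path uses an arc with deadline below $i$. Group 1 therefore carries no flow, and group $i\ge2$ carries at most $k^3B_{i-1}$. Concavity gives $\varphi(x)\le\varphi(\theta'_i)(1+x/\theta'_i)\le2(c'_i+w'_ix)$. The harm in group $i$ is thus at most

$$2\big(n_ic'_i+w'_ik^3B_{i-1}\big)\le2(1+k^3)c_k/M.$$

Summing over the groups gives $\mathrm{OPT}\le4k^4c_k/M\le c_k/(2k)$.

Suppose instead that every nested cut costs more than $(h/13-1)R$, and let $D$ cost at most $(h/13-2)R$. For some $i$, every $s$–$t_i$ cut in $G_i-D$ costs more than $R/k$, since otherwise $D$ could be completed to a nested cut at extra cost at most $R$. Each such cut has capacity greater than $B_i$. Hence some flow in $X(D)$ saturates group $i$.

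By Lemma 1, any plan that allows a group to be saturated has harm at least $n_i\varphi(\theta_i)\ge c_k$. The plan returned by an $(h/13-2,\,k)$-algorithm therefore allows a saturated group in the second case and not in the first. This can be tested with $k$ maximum flow computations. Under (H), no such algorithm exists, so $\rho_\varphi(q)\ge h/13-2$. □

### 4.4. Complexity Analysis for Superlinear Harm

We now show that a large increase in harm per unit of load encodes directed multicut. A multicut may leave paths from $s_i$ to $t_j$ for $j\ne i$, so the reduction must make these paths cause little harm. We attach many copies of the multicut instance in such a way that, at each victim, all these paths draw on the same small set of traffickers.

**Proposition 3.** *Assume (H). Let $\varphi$ be a harm function, let $\alpha,\beta\ge1$, and let $k>4\alpha$ be an integer. Suppose that rationals $0<x<y$ and an integer $q$ satisfy*

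$$\frac{\varphi(y)}y>16\beta k^2\,\frac{\varphi(x)}x,\qquad q\ge\frac{8k^2y}x.$$

*Then the pessimistic problem has no $(\alpha,\beta)$-algorithm on all-sink networks with $q$ special arcs.*

**Proof.** Take a directed multicut instance with $k$ pairs and positive optimum $c^*$. By trying powers of two, we may assume that we know $R_0\in[c^*,2c^*]$. Construct the following network.

- There are victims $v=1,\dots,q$, each with a special arc $(v,t)$ of capacity $y$.
- Each $(k-1)$-subset $P$ of the victims is a trafficker, with an arc $(s,P)$ of capacity $x/\binom{q-1}{k-2}$.
- Each $k$-subset $Q=\{v_1<\dots<v_k\}$ has its own copy of the multicut instance. For each $i$, there is an arc from trafficker $Q\setminus\{v_i\}$ to the copy of $s_i$, and an arc from the copy of $t_i$ to victim $v_i$.

All other capacities are infinite. Arcs inside the copies keep their costs, and all other costs are infinite. The budget is $\binom qkR_0$. There are $n=\binom q{k-1}$ traffickers, with total supply $qx/(k-1)$.

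Remove an optimal multicut from every copy. A path from $Q\setminus\{v_i\}$ through copy $Q$ can then reach only victims $v_j$ with $j\ne i$. Thus a trafficker $P$ reaches only members of $P$. Each victim belongs to $\binom{q-1}{k-2}$ such sets, so every load is at most $x$. Hence $\mathrm{OPT}\le q\varphi(x)$.

Let $D$ be the plan returned by an $(\alpha,\beta)$-algorithm. In at least half of the copies, $D$ spends at most $2\alpha R_0$. We claim that it forms a multicut in one of these copies.

Suppose not. Each such copy $Q$ then has a victim $v\in Q$ that is reachable from trafficker $Q\setminus\{v\}$. Different copies give different trafficker–victim pairs. Because $q\ge2k$, the number of connected pairs is at least $\frac12\binom qk\ge nq/(4k)$.

Call a victim *exposed* if at least $n/(8k)$ traffickers reach it. The other victims account for at most $nq/(8k)$ pairs, so at least $q/(8k)$ victims are exposed. Each exposed victim has access to a supply of at least $qx/(8k^2)$. We can therefore choose $\lfloor qx/(8k^2y)\rfloor\ge1$ exposed victims and send $y$ units to each in turn, since their total demand does not exceed the supply available to any one of them. By Lemma 1,

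$$H_\varphi(D)\ge\frac{qx}{16k^2y}\,\varphi(y)>\beta q\varphi(x)\ge\beta\cdot\mathrm{OPT}.$$

This contradiction proves the claim. Because $q$ and $k$ are fixed, we find in polynomial time a multicut of cost at most $4\alpha c^*$. As $4\alpha<k$, this contradicts Fact 2 under (H). □

**Remark 1.** The same proof applies when the objective is the largest load of any victim. Take $x=1$, $k=\lfloor q^{1/3}\rfloor$, and $y=q/(8k^2)$. Under (H), every $(\alpha,\beta)$-algorithm for this objective has $\max\{\alpha,\beta\}=\Omega(q^{1/3})$.

### 4.5. Classification of Harm Functions

The preceding results combine into our main theorem.

**Theorem 3.** *Assume (H), and let $\varphi$ be any harm function. The pessimistic problem on all-sink networks has an $(\alpha,\beta)$-algorithm for some constants $\alpha$ and $\beta$ if and only if $\varphi$ is equivalent to one of*

$$\mathbf 1[x>0],\qquad x,\qquad\min\{1,x\},\qquad\mathbf 1[x>0]+x.$$

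**Proof.** Each of the four functions is concave and efficiently computable, and has at most one bend. Theorem 1 gives sufficiency.

Conversely, suppose that such an algorithm exists. By Proposition 3, there is a constant $C\ge1$ with $\varphi(y)/y\le C\varphi(x)/x$ for all rationals $0<x<y$. For real $0<x<y$, choose rationals in $[x/2,x]$ and $[y,2y]$. Monotonicity then gives the same inequality with $4C$ in place of $C$. Define

$$\bar\varphi(0)=0,\qquad\bar\varphi(x)=\inf_{\theta>0}\varphi(\theta)(1+x/\theta)\quad(x>0).$$

This function is concave and nondecreasing. Taking $\theta=x$ gives $\bar\varphi\le2\varphi$. Considering $\theta\ge x$ and $\theta<x$ separately gives $\varphi\le4C\bar\varphi$. Thus $\bar\varphi$ is a concave harm function equivalent to $\varphi$, and it also admits constant factors.

By Theorem 2, $\sigma_{\bar\varphi}(q)$ is bounded in $q$, so $\bar\varphi$ has finitely many bends. The increments of its exponent are therefore eventually constant as $j\to\infty$, and also as $j\to-\infty$. It follows that $\bar\varphi$ is within constant factors of either $1$ or $x$ on $[1,\infty)$, and of either $1$ or $x$ on $(0,1]$. The four combinations are the four listed functions. □

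**Corollary 1.** *Assume (H), and let $\varphi(x)=x^p$ for $x>0$, where $p\ge0$ is a fixed rational. As $q\to\infty$, the best factor is as follows.*

| Exponent | $\rho_\varphi(q)$ |
|---|---|
| $p=0$ or $p=1$ | $\Theta(1)$ |
| $0<p<1$ | $\Theta(\log\log q)$ |
| $p>1$ | between $\Omega(q^{(p-1)/(2p+1)})$ and $O(q^{p-1})$ |

**Proof.** The first row follows from Theorem 1.

For $0<p<1$, we have $e(j)=\lfloor pj\rfloor$. Any $\lceil1/p\rceil$ consecutive increments include a one, and any $\lceil1/(1-p)\rceil$ include a zero. Bends thus occur at bounded distances, so $\sigma_\varphi(q)=\Theta(\log q)$ and Theorem 2 applies.

For $p>1$, use Proposition 3 with $x=1$, $y=q/(8k^2)$, $\alpha=k/5$, and $\beta=k$. Its condition holds for $k=\lfloor\delta q^{(p-1)/(2p+1)}\rfloor$ when $\delta>0$ is small enough. For the upper bound, let $F$ be the least maximum flow value achievable within the budget. Convexity gives $\mathrm{OPT}\ge F^p/q^{p-1}$. Proposition 1 with one term and a large $\theta_1$ returns a plan of cost at most $4R$ and flow value at most $8F$. Its harm is at most $(8F)^p$. □

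## 5. The Optimistic Problem and General Networks

Lemma 1 implies that removing an arc never increases pessimistic harm on an all-sink network. Lopes da Silva et al. (2025) observed that removal can hurt an optimistic leader. The reductions below exploit this effect, and they work even when the budget covers every interdictable arc.

### 5.1. The Optimistic Problem on All-Sink Networks

**Theorem 4.** *Assume P ≠ NP. The optimistic problem on all-sink networks has an $(\alpha,\beta)$-algorithm for some constants $\alpha$ and $\beta$ if and only if the harm function $\varphi$ is equivalent to $x$.*

**Proof.** For $\varphi(x)=x$, the optimistic and pessimistic problems coincide, so Theorem 1 gives sufficiency.

Suppose that $\varphi$ is not equivalent to $x$, and fix $\beta$. By monotonicity, there are positive rationals $b$ and $g$ with $\varphi(b)/b>300\beta\,\varphi(g)/g$. Choose an integer $m$ such that $Z=10bm\ge g$.

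Take an instance of Fact 3 with $n$ elements. Create a node for each element $o$ and each set $Q$, and three further nodes $z$, $t_g$, and $t_b$. Add the following arcs:

- $(s,o)$ with capacity $Z/n$, and $(s,Q)$ with capacity $Z/B$;
- $(o,t_b)$, $(Q,z)$, and $(o,Q)$ for $o\in Q$, all with infinite capacity;
- $(z,t_g)$ with capacity $2Z$;
- $\lceil2Z/g\rceil$ special arcs $(t_g,t)$ of capacity $g$, and $m$ special arcs $(t_b,t)$ of capacity $10b$.

The arcs $(Q,z)$ have unit cost, and all others have infinite cost. The budget is the number of sets. Call $Q$ *open* if $(Q,z)$ is not removed.

If $B$ sets cover all elements, leave only these open. The entire supply of the elements and the open sets can then pass through $z$. This is a maximum flow, so $\mathrm{OPT}\le3Z\varphi(g)/g$.

In the other case, consider any plan of finite cost, with $B'$ open sets. Routing the elements through $t_b$ and the open sets through $z$ shows that the maximum flow value is at least $Z+\min\{2Z,B'Z/B\}$.

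- If $B'\ge6B/5$, this value is at least $11Z/5$, while at most $2Z$ passes through $z$.
- If $B'<6B/5$, averaging over subfamilies of size $B$ shows that the open sets cover at most $\frac65\cdot\frac23=\frac45$ of the elements. At most $B'Z/B+4Z/5$ then passes through $z$.

In both cases, every maximum flow sends at least $Z/5=2bm$ through $t_b$.

A flow that sends this much through $t_b$ has load at least $b$ on at least $m/10$ special arcs. Its harm is at least $Z\varphi(b)/(100b)>3\beta Z\varphi(g)/g$. Hence the plan returned by an $(\alpha,\beta)$-algorithm admits a maximum flow sending less than $Z/5$ through $t_b$ exactly when a cover by $B$ sets exists. Linear programming decides this condition, so Fact 3 would give P = NP. □

### 5.2. General Networks

**Theorem 5.** *Assume P ≠ NP, and allow arbitrary sets of special arcs. For every harm function and all constants $\alpha$ and $\beta$, neither the optimistic nor the pessimistic problem has an $(\alpha,\beta)$-algorithm, even on acyclic networks.*

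**Proof.** Fix a rational $b$ with $\varphi(b)>0$. For the optimistic problem, use the preceding network with $g=b$, but make only the arcs $(t_b,t)$ special. If a cover by $B$ sets exists, then $\mathrm{OPT}=0$, and the rest of the argument is unchanged.

For the pessimistic problem, take a set system and a bound $B$. Create a node for each set $Q$, two nodes $o$ and $o'$ for each element $o$, and nodes $z$ and $z'$. Add the following arcs:

- $(s,Q)$, and $(Q,o)$ for $o\in Q$, with infinite capacity;
- $(Q,z)$, $(o,t)$, $(s,o')$, $(o',t)$, $(s,z')$, and $(z',t)$, with capacity $b$;
- $(z,t)$ with capacity $Bb$;
- special arcs $(o',o)$ and $(z,z')$, with capacity $b$.

The arcs $(s,Q)$ have unit cost, all others have infinite cost, and the budget is the number of sets. Call $Q$ open if $(s,Q)$ remains, and suppose that $B'$ sets are open.

Send $b$ units along each path $s,o',t$ and along $s,z',t$. Send $b$ units through each covered element by way of an open set, and $b$ units along each of $\min\{B,B'\}$ paths $s,Q,z,t$. Let $Y$ consist of $s$, $z'$, the open sets, and the covered elements, together with $z$ if $B'>B$. The capacity of the cut leaving $Y$ equals the value of this flow, so both are optimal.

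If the open sets cover all elements and $B'\le B$, every special arc enters $Y$. It then carries no flow in any maximum flow, and the harm is zero. If an element $o$ is uncovered, reroute the path $s,o',t$ as $s,o',o,t$. If $B'>B$, reroute $s,z',t$ as $s,Q,z,z',t$, where $Q$ is open and $(Q,z)$ is unused. In either case the harm is at least $\varphi(b)>0$.

An $(\alpha,\beta)$-algorithm would therefore find a cover by at most $B$ sets whenever one exists, which would give P = NP. □

## 6. Conclusions and Future Directions

We classified the harm functions for which bilevel maximum flow interdiction admits constant factors in both the budget and the objective. For the pessimistic problem on all-sink networks, and under (H), the victim count, the profit, their minimum, and their sum exhaust the possibilities up to equivalence. Every other efficiently computable concave measure needs an unbounded factor, but $O(\log\log q)$ always suffices. Superlinear powers and the largest individual load, which express concern for the most heavily exploited victims, need factors polynomial in $q$.

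These are worst-case results over unrestricted networks and capacities, and we have not optimized the constants. They do not say which measure is appropriate for an intervention, and they do not rule out exact solution of the small, shallow networks that arise in practice.

Three questions remain open here. One is the exact exponent in Corollary 1 for $p>1$. Another is how the classification changes when the number of layers is bounded. A third is whether similar guarantees survive when the follower can restructure the network after interdiction.
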